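# Fritz–John Conditions with Prescribed Subgradients for Multiobjective GSIPs with Convex Lower Level: A Sharp Integral Criterion for Weakly Convex Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective generalized semi-infinite programs with locally Lipschitz, Clarke regular data and convex lower level, at points whose active index set is nonempty and bounded. We prove a Fritz–John condition that uses a single active index and allows the lower-level subgradients to be prescribed by any convex-valued mapping with closed graph. It holds when each constraint function is a sum of a convex function and a $C^1$ function that is convex in the index. It also holds for weakly convex constraint functions if the lower-level growth modulus $\omega$ satisfies $\int_0^1\omega(s)s^{-3}ds=\infty$. This criterion is sharp: every convex modulus with a finite integral admits a counterexample. In both cases the condition is equivalent to local weak efficiency up to a perturbation that vanishes to first order. For convex data, our results remove the "perfect property" from the theorems of Kanzi and Niknam and weaken their Cottle-type qualifications.

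**Keywords:** Multiobjective optimization, Generalized semi-infinite optimization, Necessary condition, Weak convexity, Marginal function.

**2020 Mathematics Subject Classification:** 90C34; 90C46; 90C29; 49J52.

## 1 Introduction

A multiobjective generalized semi-infinite program (MGSIP) has several objectives and infinitely many constraints, indexed by a set that moves with the decision variable. We consider

$$(P):\quad \min_{x\in S}\ \big(f_1(x),\dots,f_p(x)\big),$$

where

$$S:=\{x\in\mathbb R^n\mid g(x,y)\ge0,\ \forall y\in Y(x)\},\qquad Y(x):=\{y\in\mathbb R^m\mid h_t(x,y)\le0,\ \forall t\in T\}.$$

Throughout, $T$ is finite, $I:=\{1,\dots,p\}$, all functions are real-valued, locally Lipschitz and Clarke regular, and $g(x,\cdot)$ and $h_t(x,\cdot)$ are convex for every $x$. A point $\hat x\in S$ is *locally weakly efficient* if no $x\in S$ near $\hat x$ satisfies $f_i(x)<f_i(\hat x)$ for all $i\in I$.

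For $p=1$ and $C^1$ data, the basic Fritz–John (FJ) condition is due to Jongen, Rückmann and Stein [9]. Nonsmooth versions appear in [4, 11, 14], and multiobjective versions in [8, 12, 19]. Several of these works allow nonconvex lower levels, which we do not.

Our starting point is the theorem of Kanzi and Niknam [13, Theorem 3.5]. It assumes convex objectives, jointly convex $g$ and $h_t$, a uniformly bounded mapping $Y$, and a *perfect property* (PP), which postulates an estimate for the subdifferential of the lower-level value function. It concludes that the FJ inclusion holds for *some* finite family of active indices, with *some* lower-level multipliers and subgradients.

A much stronger test is obtained if these subgradients may be chosen in advance. Such a choice is available in two classical settings.

- For $C^1$ data with convex lower level, one can prescribe the lower-level multiplier. This goes back to Rückmann and Stein [17] and Stein [18]. It rests on Gol'shtein's min–max formula for the derivative of a value function; see [2, Theorem 4.24], and [1] for recent work on smooth data.
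- For jointly convex data, one can use the exact subdifferential formula for marginal functions [16, Theorem 24]. Gao, Ye, Yin, Zeng and Zhang [6] extend it to weakly convex lower-level objectives. Their formula, however, concerns a Moreau envelope with a sufficiently strong proximal term, and not the value function itself.

We determine how much lower-level growth is needed for this freedom to persist for nonsmooth weakly convex data. Suppose that the active index set is nonempty and bounded, and let $\omega$ be the growth modulus defined in Section 3. Our main result, Theorem 3.6, is an FJ condition with one active index and prescribed subgradients, together with a converse. It covers both settings above with no further hypothesis, and it covers weakly convex data whenever

$$\int_0^1\frac{\omega(s)}{s^3}\,ds=\infty .$$

Theorem 3.12 gives a counterexample for every convex modulus with a finite integral. Thus growth of order $s^2/\log(1/s)$ is enough, while growth of order $s^2/\log^2(1/s)$ is not. To our knowledge, this criterion and the weakly convex case of Lemma 3.4 are new.

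Section 2 collects the tools. Section 3 contains the FJ, Karush–Kuhn–Tucker (KKT) and strong KKT conditions, followed by the sharpness result and examples.

## 2 Preliminaries

For a locally Lipschitz function $\vartheta$, let $\vartheta^\circ$ and $\partial\vartheta$ be its Clarke derivative and subdifferential, so that $\vartheta^\circ(a;d)=\max_{\xi\in\partial\vartheta(a)}\langle\xi,d\rangle$. The function is *regular* if its directional derivative $\vartheta'$ exists and equals $\vartheta^\circ$. We use the following facts from [5, Sections 2.1–2.3].

- The mapping $\partial\vartheta$ is locally bounded, with closed graph and nonempty convex values.
- Nonnegative linear combinations of regular functions are regular and obey the exact sum rule.
- A finite maximum of regular functions is regular. Its subdifferential is the convex hull of those of the active functions.
- If $\vartheta(x,y)$ is regular, the two projections of $\partial\vartheta$ are $\partial_x\vartheta$ and $\partial_y\vartheta$.

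A function $\vartheta$ is *$\rho$-weakly convex* on an open convex set if $\vartheta+\frac\rho2\|\cdot\|^2$ is convex there. It is then regular, and for $a,b$ in that set and $\xi\in\partial\vartheta(a)$,

$$\vartheta(b)\ge\vartheta(a)+\langle\xi,b-a\rangle-\tfrac\rho2\|b-a\|^2,\tag{1}$$

$$\vartheta\big(\tfrac{a+b}2\big)\le\tfrac12\vartheta(a)+\tfrac12\vartheta(b)+\tfrac\rho8\|b-a\|^2.\tag{2}$$

For $Z\subseteq\mathbb R^n$, put $Z^>:=\{d\mid\langle z,d\rangle>0,\ \forall z\in Z\}$.

**Theorem 2.1.** *Let $Z\subseteq\mathbb R^n$ be nonempty and compact.*

*(a) (Separation [15].) $0\notin\operatorname{conv}(Z)$ if and only if $Z^>\ne\emptyset$.*

*(b) (Browder [3].) If $\Gamma:Z\rightrightarrows\mathbb R^k$ has nonempty convex values and every set $\{z\mid d\in\Gamma(z)\}$ is open in $Z$, then $\Gamma$ has a continuous selection.*

*(c) (Kakutani [10].) If $Z$ is convex, every mapping $Z\rightrightarrows Z$ with closed graph and nonempty convex values has a fixed point.*

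We call $e:\mathbb R^n\to\mathbb R_+$ *flat at $\hat x$* if it is convex and $C^1$ and $e(\hat x)=0$. In that case $\nabla e(\hat x)=0$.

**Lemma 2.2.** *If $\limsup_{x\to\hat x}\Phi(x)/\|x-\hat x\|\le0$, then some $e$ that is flat at $\hat x$ satisfies $e(x)>\Phi(x)$ for all $x\ne\hat x$ near $\hat x$.*

*Proof.* Let $\varepsilon(s)$ be the minimum of $1$ and $\sup_{0<\|x-\hat x\|\le s}\max\{\Phi(x),0\}/\|x-\hat x\|$. The function $\tilde\varepsilon(s):=\int_1^2\varepsilon(\theta s)\,d\theta$ is continuous and nondecreasing, majorizes $\varepsilon$, and tends to $0$ as $s\downarrow0$. Take

$$e(x):=\|x-\hat x\|^2+\int_0^{2\|x-\hat x\|}\tilde\varepsilon(s)\,ds.\qquad\blacksquare$$

## 3 Necessary Conditions

Fix $\hat x\in S$. Following the treatment of degenerate index sets in [9, 18], put

$$\sigma(x,y):=\max\{g(x,y),\ h_t(x,y)\ (t\in T)\},\qquad\psi(x):=\inf_{y\in\mathbb R^m}\sigma(x,y).$$

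Directly from the definitions,

$$\psi(x)>0\ \Longrightarrow\ x\in S\ \Longrightarrow\ \psi(x)\ge0.\tag{3}$$

The convex function $\sigma(\hat x,\cdot)$ is therefore nonnegative. Its zero set is the active index set

$$Y_0:=\{y\in Y(\hat x)\mid g(\hat x,y)=0\}.$$

**Unless stated otherwise, $Y_0$ is assumed nonempty and bounded.** It is then compact and convex, and $\psi(\hat x)=0$. Write $\delta(y):=\operatorname{dist}(y,Y_0)$ and $U_r:=\{y\mid\delta(y)\le r\}$. The *growth modulus* is the nondecreasing function

$$\omega(s):=\inf\{\sigma(\hat x,y)\mid\delta(y)\ge s\}.$$

For $y\in Y_0$, the set of *lower-level subgradients* is

$$V(y):=\{\xi\in\mathbb R^n\mid(\xi,0)\in\partial\sigma(\hat x,y)\}.$$

With $T_0(y):=\{t\in T\mid h_t(\hat x,y)=0\}$, we have $\xi\in V(y)$ exactly when there are $\alpha,\beta_t\ge0$ such that

$$(\xi,0)\in\alpha\,\partial g(\hat x,y)+\sum_{t\in T_0(y)}\beta_t\,\partial h_t(\hat x,y),\qquad\alpha+\sum_{t\in T_0(y)}\beta_t=1.\tag{4}$$

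Projecting (4) onto $\mathbb R^m$ shows that $(\alpha,\beta)$ is a lower-level FJ multiplier. Hence $V(y)$ lies in the set $\Omega(\hat x)$ of [13], which is the union of the sets $\alpha\partial_xg(\hat x,y)+\sum_t\beta_t\partial_xh_t(\hat x,y)$ over all $y\in Y_0$ and all lower-level FJ multipliers at $y$. Finally, put

$$\nu(y,d):=\sup_{\xi\in V(y)}\langle\xi,d\rangle,\qquad M(d):=\inf_{y\in Y_0}\nu(y,d),\qquad K:=\{d\mid f_i'(\hat x;d)<0,\ \forall i\in I\}.$$

**Lemma 3.1.** *(a) $V$ has nonempty convex values and compact graph.*

*(b) $\nu(y,d)=\inf_{v\in\mathbb R^m}\sigma'((\hat x,y);(d,v))$, and $\nu(\cdot,d)$ is convex on $Y_0$.*

*(c) For each $r>0$ there are $\ell>0$ and a neighborhood of $\hat x$ on which $\psi$ is $\ell$-Lipschitz, $\sigma(x,\cdot)$ attains its infimum, and every minimizer $w$ satisfies $w\in U_r$ and $\sigma(\hat x,w)\le2\ell\|x-\hat x\|$.*

*Proof.* By regularity and the minimax theorem [15, Corollary 37.3.2],

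$$\inf_v\sigma'((\hat x,y);(d,v))=\sup_{(\xi,\zeta)\in\partial\sigma(\hat x,y)}\ \inf_v\big(\langle\xi,d\rangle+\langle\zeta,v\rangle\big)=\nu(y,d).$$

For $d=0$ the left side is $0$, because $y$ minimizes $\sigma(\hat x,\cdot)$. Hence $V(y)\neq\emptyset$. The rest of (a) follows from the properties of $\partial\sigma$.

The functions $(y,v)\mapsto\sigma(\hat x+ud,y+uv)/u$ are convex on $Y_0\times\mathbb R^m$. Letting $u\downarrow0$ and then taking the infimum over $v$ proves (b).

For (c), fix $z\in Y_0$ and let $2c:=\min_{\delta(y)=r}\sigma(\hat x,y)>0$. For $x$ near $\hat x$ we have $\sigma(x,z)<c<\sigma(x,y)$ whenever $\delta(y)=r$. By convexity, $\sigma(x,\cdot)>c$ outside $U_r$. So minimizers exist and lie in $U_r$. The remaining claims hold with $\ell$ a Lipschitz constant of $\sigma$ on the product of a ball around $\hat x$ and $U_r$. ■

**Definition 3.2.** We consider two alternative hypotheses at $\hat x$.

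- **(H1)** Each of $g$ and $h_t$ is the sum of a convex function of $(x,y)$ and a $C^1$ function that is convex in $y$.
- **(H2)** The functions $g$ and $h_t$ are weakly convex on an open convex set containing $\{\hat x\}\times Y_0$, and $\int_0^1\omega(s)s^{-3}ds=\infty$.

**Remark 3.3.** All problems considered in [13] satisfy (H1). The integral in (H2) diverges if $\omega(s)\ge cs^2$ near $0$ for some $c>0$, however small. This happens, for example, if $g(\hat x,\cdot)$ is strongly convex and $Y(\hat x)$ has a Slater point. Indeed, then $\alpha>0$ in (4), and $\sigma(\hat x,\cdot)$ majorizes the strongly convex function $(\alpha g+\sum_t\beta_th_t)(\hat x,\cdot)$, which attains its minimum value $0$ at $y$.

The next lemma is the key step.

**Lemma 3.4.** *Under (H1) or (H2), for every $d\in\mathbb R^n$,*

$$\limsup_{u\downarrow0}\frac{\psi(\hat x+ud)}u=M(d).$$

*Proof.* The inequality "$\le$" follows from $\psi(\hat x+ud)\le\sigma(\hat x+ud,y+uv)$ and Lemma 3.1(b).

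For "$\ge$" we may assume $\|d\|=1$. For large $k$, put $u_k:=2^{-k}$ and $x_k:=\hat x+u_kd$. Let $w_k$ minimize $\sigma(x_k,\cdot)$, and put $s_k:=\delta(w_k)$. By Lemma 3.1(c),

$$s_k\to0,\qquad\omega(s_k)\le2\ell u_k.\tag{5}$$

Assume (H1), and let $b$ be the $C^1$ summand of one of the functions $g,h_t$. The mean value theorem in $x$ and convexity in $y$ give

$$b(x,y)\ge b(\hat x,z)+\langle\nabla b(\hat x,z),(x-\hat x,y-z)\rangle-o(1)\|x-\hat x\|$$

as $\|x-\hat x\|+\|y-z\|\to0$, uniformly in $z\in Y_0$. Add the subgradient inequalities of the convex summands, and combine the results with the weights in (4). This yields

$$\sigma(x,y)\ge\langle\xi,x-\hat x\rangle-o(1)\|x-\hat x\|,$$

uniformly in $z\in Y_0$ and $\xi\in V(z)$. Take $(x,y)=(x_k,w_k)$, let $z$ be the projection of $w_k$ onto $Y_0$, and let $\xi$ attain $\nu(z,d)$. We obtain $\psi(x_k)\ge u_kM(d)-o(u_k)$, as required.

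Now assume (H2). Choose $\rho,r>0$ such that $\sigma$ is $\rho$-weakly convex on an open convex set containing $\{\hat x\}\times U_r$. Define

$$E_k:=\min_{y\in U_r}\big\{\sigma(x_k,y)+\rho\,\delta(y)^2\big\}.$$

Let $y_k$ attain this minimum, let $z_k$ be its projection onto $Y_0$, and put $\delta_k:=\delta(y_k)$.

*Step 1: a summability estimate.* The midpoint of $(\hat x,z_k)$ and $(x_k,y_k)$ is $(x_{k+1},\frac{z_k+y_k}2)$, and $\delta(\frac{z_k+y_k}2)\le\delta_k/2$. Since $\sigma(\hat x,z_k)=0$, inequality (2) gives

$$E_{k+1}\le\tfrac12\sigma(x_k,y_k)+\tfrac\rho8(u_k^2+\delta_k^2)+\tfrac\rho4\delta_k^2=\tfrac12E_k+\tfrac\rho8(u_k^2-\delta_k^2).$$

Dividing by $u_{k+1}$, we get

$$\frac\rho4\,\frac{\delta_k^2}{u_k}\le\frac{E_k}{u_k}-\frac{E_{k+1}}{u_{k+1}}+\frac\rho4u_k .$$

As $E_k\ge\psi(x_k)\ge-\ell u_k$, summation yields

$$\sum_k\frac{\delta_k^2}{u_k}<\infty.\tag{6}$$

*Step 2: removing the regularization.* For large $k$ and $\theta\in(0,1)$, the point $(1-\theta)y_k+\theta w_k$ lies in $U_r$. Both $\sigma(x_k,\cdot)$ and $\delta$ are convex, so

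$$\sigma(x_k,y_k)+\rho\delta_k^2\le(1-\theta)\sigma(x_k,y_k)+\theta\psi(x_k)+\rho\big(\delta_k+\theta(s_k-\delta_k)\big)^2 .$$

Rearranging, dividing by $\theta$ and letting $\theta\downarrow0$ gives

$$\psi(x_k)\ge\sigma(x_k,y_k)+2\rho\delta_k^2-2\rho\delta_ks_k .$$

Next apply (1) at $(\hat x,z_k)$ with the subgradient $(\xi,0)$, where $\xi$ attains $\nu(z_k,d)$. This gives $\sigma(x_k,y_k)\ge u_kM(d)-\frac\rho2(u_k^2+\delta_k^2)$. Therefore

$$\frac{\psi(x_k)}{u_k}\ge M(d)-\frac\rho2u_k-2\rho\,\frac{\delta_ks_k}{u_k}.\tag{7}$$

*Step 3: the integral.* Suppose that $\limsup_k\psi(x_k)/u_k<M(d)$. By (7) there are $c>0$ and $k_0$ with $\delta_ks_k\ge cu_k$ for $k\ge k_0$. For these $k$ we have $s_k>0$, and (6) gives $\sum_{k\ge k_0}u_k/s_k^2<\infty$.

For $0<s\le s_{k_0}$, let $k\ge k_0$ be the largest index with $s_k\ge s$. Then $s>s_{k+1}$, and $\omega(s)\le\omega(s_k)\le4\ell u_{k+1}$ by (5). Hence

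$$\int_0^{s_{k_0}}\frac{\omega(s)}{s^3}\,ds\le\sum_{k\ge k_0}4\ell u_{k+1}\int_{s_{k+1}}^\infty\frac{ds}{s^3}=2\ell\sum_{k>k_0}\frac{u_k}{s_k^2}<\infty .$$

This contradicts (H2). ■

We now make precise what it means to prescribe the subgradients.

**Definition 3.5.** A *field* is a mapping $W:Y_0\rightrightarrows\mathbb R^n$ with closed graph such that each $W(y)$ is a nonempty convex subset of $V(y)$.

The mapping $V$ and each of its continuous selections are fields. For every $d$, so is

$$W_d(y):=\{\xi\in V(y)\mid\langle\xi,d\rangle\ge M(d)\}.$$

One also obtains a field by fixing a lower-level FJ multiplier $(\alpha,\beta)$ in (4). Its values are nonempty because $(\alpha g+\sum_t\beta_th_t)(\hat x,\cdot)$ lies between $0$ and $\sigma(\hat x,\cdot)$, and so attains its minimum value $0$ at every point of $Y_0$.

**Theorem 3.6 (FJ Condition with Prescribed Subgradients).** *Let $\hat x\in S$, let $Y_0$ be nonempty and bounded, and assume (H1) or (H2). The following statements are equivalent, and they hold if $\hat x$ is locally weakly efficient.*

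*(i) $M(d)\le0$ for every $d\in K$.*

*(ii) For every field $W$ there are a single index $y\in Y_0$, a vector $\xi\in W(y)$ and scalars $\lambda_i,\mu\ge0$ such that*

$$0\in\sum_{i=1}^p\lambda_i\partial f_i(\hat x)-\mu\xi,\qquad\sum_{i=1}^p\lambda_i+\mu=1.\tag{8}$$

*(iii) For some $e$ that is flat at $\hat x$, the point $\hat x$ is locally weakly efficient for the problem with data $f_i+e$, $g-e$, $h_t-e$.*

*Proof.* Local weak efficiency gives (iii) with $e=0$.

(iii)⇒(i). Suppose $d\in K$ and $M(d)>0$. The perturbation replaces $\psi$ by $\psi-e$. By Lemma 3.4, $(\psi-e)(\hat x+ud)>0$ along a sequence $u\downarrow0$. By (3), these points are feasible for the perturbed problem. For small $u$ they strictly decrease every $f_i+e$, contradicting (iii).

(i)⇒(iii). The function

$$\Phi(x):=\min\{\psi(x),\ f_i(\hat x)-f_i(x)\ (i\in I)\}$$

is Lipschitz near $\hat x$. By (i) and Lemma 3.4, $\limsup_{u\downarrow0}\Phi(\hat x+ud)/u\le0$ for every $d$. Lipschitz continuity and compactness of the unit sphere then give the hypothesis of Lemma 2.2. Let $e$ be the function it provides.

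If $x\ne\hat x$ is near $\hat x$ and feasible for the perturbed problem, then $\psi(x)\ge e(x)>\Phi(x)$. So the minimum defining $\Phi(x)$ is attained at some $i\in I$, and $f_i(x)+e(x)>f_i(\hat x)$. The point $\hat x$ itself remains feasible because $e(\hat x)=0$.

(ii)⇒(i). Suppose $d\in K$ and $M(d)>0$. Apply (ii) to $W_d$ and take the inner product of (8) with $d$. This gives $0<0$.

(i)⇒(ii). We use the coincidence argument of Ky Fan and Browder; see [3]. Suppose that (ii) fails for $W$. Then

$$0\notin\operatorname{conv}\Big(W(y)\cup\bigcup_{i\in I}\big(-\partial f_i(\hat x)\big)\Big)\qquad\text{for all }y\in Y_0 .$$

By Theorem 2.1(a), the convex sets $K\cap W(y)^>$ are nonempty. Since $W$ has compact graph, each set $\{y\mid d\in K\cap W(y)^>\}$ is open in $Y_0$. Theorem 2.1(b) and compactness give a continuous map $\mathbf d:Y_0\to K$ and $\kappa>0$ with

$$\langle\xi,\mathbf d(y)\rangle\ge\kappa\qquad\text{for all }y\in Y_0,\ \xi\in W(y).\tag{9}$$

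For $d\in\mathbf d(Y_0)$, the set $\{y\in Y_0\mid\nu(y,d)<\kappa\}$ is nonempty by (i) and convex by Lemma 3.1(b). Each $\nu(y,\cdot)$ is continuous. So Theorem 2.1(b) gives a continuous map $\mathbf y:\mathbf d(Y_0)\to Y_0$ with $\nu(\mathbf y(d),d)<\kappa$.

By Theorem 2.1(c), $\mathbf y\circ\mathbf d$ has a fixed point $y$. Then $\nu(y,\mathbf d(y))<\kappa$, contradicting (9). ■

**Remark 3.7 (Convex data).** Combining (8) with (4), and putting $\eta:=\mu\alpha$ and $\tau_t:=\mu\beta_t$, we get

$$0\in\sum_{i}\lambda_i\partial f_i(\hat x)-\eta\,\partial_xg(\hat x,y)-\sum_{t\in T_0(y)}\tau_t\,\partial_xh_t(\hat x,y),\qquad\sum_i\lambda_i+\eta+\sum_{t\in T_0(y)}\tau_t=1 .$$

This is the conclusion of [13, Theorem 3.5], with one index and without PP. The standing assumptions of [13] make $Y_0$ bounded. If $Y_0$ is empty, they make $\hat x$ an interior point of $S$, so $K=\emptyset$ at a weakly efficient point and no index is needed.

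For jointly convex $g$ and $h_t$, the relation $\xi\in V(y)$ means that $\sigma(x,y')\ge\langle\xi,x-\hat x\rangle$ for all $(x,y')$. So $V$ is constant, and (ii) says that (8) can be solved for *every* $y\in Y_0$ and *every* $\xi\in V(y)$.

In this case necessity holds even for unbounded $Y_0$. By (3), the set $\{x\mid\langle\xi,x-\hat x\rangle>0\}$ is feasible, so no $d\in K$ has $\langle\xi,d\rangle>0$, and Theorem 2.1(a) applies. This last argument is the usual one in reverse convex programming; compare [7].

To ensure that the objectives appear in (8), we use two qualifications. The first is a Mangasarian–Fromovitz-type condition in the spirit of [18].

**Definition 3.8.** We say that $(P)$ satisfies at $\hat x$

- the *weak constraint qualification* (WCQ) if $M(d)>0$ for some $d$;
- the *weak data qualification* (WDQ) if for each $j\in I$ there is $d_j$ with $M(d_j)>0$ and $f_i'(\hat x;d_j)<0$ for all $i\ne j$.

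The Cottle-type qualifications CCQ and CDQ of [13] are obtained by replacing "$M(d)>0$" with "$d\in\Omega(\hat x)^>$". Since $\bigcup_yV(y)$ is a compact subset of $\Omega(\hat x)$, CCQ implies WCQ and CDQ implies WDQ.

**Theorem 3.9 (KKT and Strong KKT Conditions).** *Let $\hat x$ be locally weakly efficient, under the assumptions of Theorem 3.6.*

*(a) Under WCQ there are $y\in Y_0$, $\xi\in V(y)$ and $\lambda_i,\mu\ge0$ with $\sum_i\lambda_i=1$ and $\mu\xi\in\sum_i\lambda_i\partial f_i(\hat x)$.*

*(b) Under WDQ there are $y^j\in Y_0$, $\xi^j\in V(y^j)$, $\mu_j\ge0$ for $j\in I$, and $\lambda_i>0$, with $\sum_i\lambda_i=1$ and $\sum_j\mu_j\xi^j\in\sum_i\lambda_i\partial f_i(\hat x)$. If $g$ and $h_t$ are jointly convex, one index suffices.*

*Proof.* (a) Apply Theorem 3.6 to $W_d$, where $M(d)>0$. Then $\xi\ne0$, so the $\lambda_i$ in (8) do not all vanish. Normalize them.

(b) Apply Theorem 3.6 to $W_{d_j}$. If $\lambda_j=0$, the inner product of (8) with $d_j$ gives $0<0$. Hence $\lambda_j>0$. Add the $p$ resulting inclusions and normalize. For jointly convex data, all $\xi^j$ lie in the same convex set $V(y)$, so they can be merged into one vector. ■

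**Remark 3.10.** Under CCQ it is enough to perturb the objectives in Theorem 3.6(iii). Indeed, CCQ gives $d_0$ and $c>0$ with $M(d+\varepsilon d_0)\ge M(d)+\varepsilon c$ for all $d$ and $\varepsilon>0$. Since $K$ is open, (i) forces $M<0$ on $K$. By (3) and Lemmas 3.1(c) and 3.4, no contingent direction of $S$ at $\hat x$ then lies in $K$. So Lemma 2.2 applies to the function equal to $\min_i(f_i(\hat x)-f_i(x))$ on $S$ and to $0$ elsewhere.

Adding $e$ preserves convexity and the subdifferentials at $\hat x$. Thus, for convex problems satisfying CCQ, no necessary condition for local weak efficiency that uses the objectives only through the sets $\partial f_i(\hat x)$ can be stronger than (ii).

We turn to what happens without (H1) and (H2). At least one subgradient always works.

**Proposition 3.11.** *If $\hat x$ is locally weakly efficient and $Y_0$ is nonempty and bounded, then (8) can be solved for some $y\in Y_0$ and some $\xi\in V(y)$.*

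*Proof.* Otherwise the construction of (9), which used neither (H1) nor (H2), applies to $W=V$. Extend $\mathbf d$ to $U_1$ by projecting onto $Y_0$. For small $u>0$, Lemma 3.1(c) and Theorem 2.1(c) give a point $y_u\in U_1$ that minimizes $\sigma(x_u,\cdot)$, where $x_u:=\hat x+u\,\mathbf d(y_u)$. Along a sequence $u\downarrow0$ we have $y_u\to z\in Y_0$.

By (9), $\nu(z,-\mathbf d(z))<0$. So Lemma 3.1(b) gives $v$ with $\sigma^\circ((\hat x,z);(-\mathbf d(z),v))<0$. Since $x_u-u\,\mathbf d(z)=\hat x+o(u)$, the definition of $\sigma^\circ$ yields

$$\psi(x_u)=\sigma(x_u,y_u)>\sigma(\hat x,y_u+uv)\ge0$$

for small $u$ in this sequence. Thus $x_u\in S$. As $\mathbf d(y_u)\to\mathbf d(z)\in K$, these points strictly decrease all objectives, a contradiction. ■

If the integral in (H2) converges, that subgradient may be the only one that works.

**Theorem 3.12 (Sharpness).** *Let $\omega_0:\mathbb R_+\to\mathbb R_+$ be convex and vanish exactly at $0$, with $\int_0^1\omega_0(s)s^{-3}ds<\infty$. There is a problem $(P)$ with $n=2$, $m=p=1$ and $Y(x)\equiv[-1,1]$ such that:*

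- *$f_1$ is convex and $C^1$, $g$ is convex in $y$, and $g+\frac12y^2$ is convex on $\mathbb R^3$;*
- *$\hat x=0$ is a local minimizer, $Y_0=\{0\}$, and $\omega=\omega_0$ on $[0,1]$;*
- *$V(0)=\{1\}\times[-1,1]$, but (8) can be solved only for $\xi=(1,0)$.*

*Proof.* *Construction.* Let $R:=\omega_0^{-1}$ and $J(u):=\int_0^uR(v)^{-2}dv$. Substitution and integration by parts give

$$J(u)\le\frac u{R(u)^2}+2\int_0^{R(u)}\frac{\omega_0(s)}{s^3}\,ds<\infty .$$

Put $a(u):=J(u)^{-1/4}/R(u)$ for $0<u<u_0$, and $a(u):=0$ for $u\ge u_0$. Then $a$ is nonincreasing and $\int_0^\infty a^2=2\sqrt{J(u_0)}<\infty$. Define

$$A(u):=\int_0^ua,\qquad B(u):=\int_0^u\Big(\int_0^va^2\Big)dv,$$

and choose $u_0>0$ so small that $A\le1$. The function $A$ is concave, and $B(u)=o(u)$ as $u\downarrow0$. Also $B\ge A^2/2$, because $B'\ge aA$. For $u\ge0$ and $y\in\mathbb R$, let

$$Q(u,y):=u+B(u)+\max\{-A(u)y,\,-y\},\qquad G(u,y):=\max\{Q(u,y),\,\omega_0(|y|)\}.$$

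Take $T=\{1\}$, $h_1(x,y):=|y|-1$ and $g(x,y):=x_1+G(|x_2|,y)$.

*Convexity.* Clearly $g$ is convex in $y$. On $\mathbb R_+^2$ consider the continuous function

$$\Lambda(u,y):=u+B(u)-A(u)y+\tfrac12y^2 .$$

Its distributional Hessian in the open quadrant is

$$\begin{pmatrix}a^2-yA''&-a\\-a&1\end{pmatrix}.$$

This matrix is positive semidefinite because $A''\le0$, so $\Lambda$ is convex. Write $y_+:=\max\{y,0\}$. Since $\partial\Lambda/\partial y\ge-1$, we have

$$Q(u,y)+\tfrac12y_+^2=\min_{w\ge y_+}\{\Lambda(u,w)+w-y\}.$$

The right side is convex on $\mathbb R_+\times\mathbb R$. Hence so are $Q+\frac12y^2$ and $G+\frac12y^2$.

Moreover, $G(u,y)\ge G(0,y)$. This is clear for $y<0$, and for $y\ge0$ it follows from $G(0,y)=\omega_0(y)$. Being convex in $u$, the function $G$ is therefore nondecreasing in $u$. It follows that $g+\frac12y^2$ is convex.

*Data at the origin.* We have $g(0,y)\ge\omega_0(|y|)$ for all $y$, and $\sigma(0,y)=\omega_0(y)$ for $y\in[0,1]$. So $0\in S$, $Y_0=\{0\}$ and $\omega=\omega_0$ on $[0,1]$.

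From $B\ge A^2/2$ we get $g(x,y)+\frac12y^2\ge x_1+|x_2|$, and thus $\{1\}\times[-1,1]\subseteq V(0)$. Equality holds because $g(x,0)=x_1+|x_2|+o(|x_2|)$.

*Optimality.* Let $\gamma(u):=\min_{|y|\le1}G(u,y)\ge0$, so that $S=\{x\mid x_1+\gamma(|x_2|)\ge0\}$. Fix $\varepsilon\in(0,1)$ and take $y=R(\varepsilon u)$. For small $u>0$ we have $y\le1$ and

$$A(u)y\ge\varepsilon u\,a(\varepsilon u)R(\varepsilon u)=\varepsilon u\,J(\varepsilon u)^{-1/4}\ge2u\ge u+B(u).$$

Then $Q(u,y)\le0$ and $G(u,y)=\varepsilon u$. Hence $\gamma(u)=o(u)$.

By Lemma 2.2, some $e$ that is flat at $0$ majorizes $\gamma(|x_2|)$ near $0$. The function $f_1(x):=x_1+e(x)$ is then nonnegative on $S$ near $0$, so $0$ is a local minimizer. Since $\nabla f_1(0)=(1,0)$, condition (8) with $\xi=(1,\theta)$ forces $\theta=0$. ■

We close with examples that compare our results with [13] and show the role of lower-level convexity.

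**Example 3.13.** In each case $\hat x=0$, $m=1$ and $Y_0=\{0\}$.

(a) *PP can fail for affine data.* Let $n=1$, $g=y$, $h_1=x-y$ and $h_2=y-x-1$. The lower-level value function is $\varphi(x)=x$, while $\Omega(0)=\{\frac12\}$. So the inclusion $\partial\varphi(0)\subseteq\operatorname{conv}\Omega(0)$ required by PP fails, whereas (H1) holds.

(b) *The new conditions improve on [13] for convex data.* Let $n=2$, $g=\max\{x_1,x_2\}+y^2$ and $h_1=|y|-1$. Then $V(0)=\Omega(0)=\operatorname{conv}\{(1,0),(0,1)\}$.

For the single objective $f_1=x_1$, the origin is not a local minimizer, yet it satisfies the FJ and KKT conditions of [13]. Theorem 3.6 rejects it through $\xi=(0,1)$.

For the objectives $(x_1,x_2)$, the origin is weakly efficient and CDQ fails. WDQ holds with $d_1=(1,-1)$ and $d_2=(-1,1)$, so Theorem 3.9(b) applies.

(c) *Under (H2), convexity in $y$ at $\hat x$ alone is not enough.* Let $n=1$, $f_1=-x$, $h_1=|y|-1$ and $g=\max\{x-y^2,\ y^2-2x\}$. This function is weakly convex, and $g(0,y)=y^2$. For small $x>0$, the choice $y^2=3x/2$ gives $g=-x/2<0$, so $0$ is a local minimizer. However, (8) has no solution for $\xi=1\in V(0)=[-2,1]$.

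## References

[1] Bai, K., & Ye, J.J. (2023). Directional derivative of the value function for parametric set-constrained optimization problems. arXiv:2311.03604.

[2] Bonnans, J.F., & Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer, New York.

[3] Browder, F.E. (1968). The fixed point theory of multi-valued mappings in topological vector spaces. *Mathematische Annalen*, 177, 283–301.

[4] Chen, Z., & Chen, Z. (2013). Optimality conditions for nonsmooth generalized semi-infinite programs. *Abstract and Applied Analysis*, Article 131938.

[5] Clarke, F.H. (1983). *Optimization and Nonsmooth Analysis*. Wiley, New York.

[6] Gao, L., Ye, J.J., Yin, H., Zeng, S., & Zhang, J. (2023). Moreau envelope based difference-of-weakly-convex reformulation and algorithm for bilevel programs. arXiv:2306.16761.

[7] Hiriart-Urruty, J.-B. (1998). Conditions for global optimality 2. *Journal of Global Optimization*, 13, 349–367.

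[8] Hojatifard, A.A., Kanzi, N., & Farahmand Rad, S. (2024). Optimality conditions for properly efficient solutions of nonsmooth multiobjective GSIP. *Control and Optimization in Applied Mathematics*, 9(1), 203–219.

[9] Jongen, H.Th., Rückmann, J.-J., & Stein, O. (1998). Generalized semi-infinite optimization: A first order optimality condition and examples. *Mathematical Programming*, 83, 145–158.

[10] Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8, 457–459.

[11] Kanzi, N. (2013). Lagrange multiplier rules for non-differentiable DC generalized semi-infinite programming problems. *Journal of Global Optimization*, 56, 417–430.

[12] Kanzi, N., Edalat, G., & Adib, M. (2023). Upper level qualifications and optimality in multiobjective convex generalized semi-infinite problems. *Journal of Mathematical Extension*, 17(11), 1–17.

[13] Kanzi, N., & Niknam, S. (2025). Necessary optimality conditions for weakly efficient solutions in convex multiobjective GSIPs. *Zagros J. Appl. Math. & Data Anal.*, 1(2), 1–14.

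[14] Kanzi, N., & Nobakhtian, S. (2010). Necessary optimality conditions for nonsmooth generalized semi-infinite programming problems. *European Journal of Operational Research*, 205(2), 253–261.

[15] Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press, Princeton.

[16] Rockafellar, R.T. (1974). *Conjugate Duality and Optimization*. SIAM, Philadelphia.

[17] Rückmann, J.-J., & Stein, O. (2001). On convex lower level problems in generalized semi-infinite optimization. In M.A. Goberna & M.A. López (Eds.), *Semi-Infinite Programming: Recent Advances*, 121–134. Kluwer, Dordrecht.

[18] Stein, O. (2001). First-order optimality conditions for degenerate index sets in generalized semi-infinite optimization. *Mathematics of Operations Research*, 26(3), 565–582.

[19] Vazquez, F.G., Rebollar, L.A.H., & Rückmann, J.-J. (2018). On vector generalized semi-infinite programming. *Revista Investigación Operacional*, 39(3), 341–352.
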